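# Statistical Dimension Governs the Oracle Complexity of Zeroth-order Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case oracle complexity of zeroth-order convex optimization grows with the number $n$ of variables, and the known ways around this rely on sufficient conditions such as low rank. We give a necessary and sufficient condition. Let $k\le n$ be the statistical dimension of the polar cone of the set of $\varepsilon$-solutions, seen from the starting point. For every convex function, every algorithm needs $(1-o(1))k$ evaluations on a random rotation of that function. Conversely, $k$ replaces $n$ in the three classical upper bounds: $O(k/\varepsilon^2)$ for Lipschitz functions, $\tilde O(k^2)$ at high accuracy, and $\tilde O(k/\sqrt\varepsilon)$ for smooth functions. None of these bounds involves $n$, even logarithmically. The first is attained by the unmodified two-point method, which is therefore dimension-free whenever any algorithm is. With a stochastic two-point oracle, this method is minimax optimal up to absolute constants for every shape of the solution set.

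## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex, attains its minimum $f^*$, and is accessible only through its values. Algorithms start at the origin, and $R$ bounds the norm of a minimizer $x^*$. An $\varepsilon$-solution is a point of $K_\varepsilon=\{f\le f^*+\varepsilon\}$.

The worst case of (1) is now well understood. For $L$-Lipschitz $f$, the two-point method needs $O(nL^2R^2/\varepsilon^2)$ evaluations [5, 12, 15], and Protasov's method needs $\tilde O(n^2)$ [14]. If $\nabla f$ is $\beta$-Lipschitz, $O(n\sqrt{\beta R^2/\varepsilon})$ evaluations suffice [12]. Nearly matching lower bounds for exact values were recently proved by Kerger [8], Zhang et al. [21] and Dorn et al. [4].

Nevertheless, these methods often work when $n$ is huge. Existing explanations assume that $f$ depends on few linear forms [3, 6, 18], or that it is smooth with a Hessian of small trace or effective rank [10, 20, 22]. Nozawa, Poirion and Takeda [13] used random subspaces to reduce the dependence on $n$ for non-smooth functions. They closed by asking when the complexity of zeroth-order methods is really affected by $n$.

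### 1.1 Main Contribution

We answer this question function by function. Let $Q_\varepsilon(f)$ be the least number of evaluations with which some randomized algorithm finds an $\varepsilon$-solution of $x\mapsto f(Ux)$, with probability at least $2/3$, for every orthogonal $U$. The algorithm may be tailored to $f$. Only the orientation is hidden from it.

Suppose that $0\notin K_\varepsilon$, and put
$$k=\mathbb E\,\mathrm{dist}(g,\mathrm{cone}\,K_\varepsilon)^2\quad(g\sim\mathcal N(0,I_n)),\qquad r=\mathrm{dist}(0,K_\varepsilon)\le R .$$
Our results are the following.

- **A lower bound for every function.** We have $Q_\varepsilon(f)\ge k-O(\sqrt k)$ (Theorem 4).
- **Three upper bounds.** A $2\varepsilon$-solution can be found with
$$O\!\left(kL^2r^2/\varepsilon^2\right),\qquad \tilde O(k^2),\qquad\text{or}\qquad \tilde O\!\left(k\sqrt{\beta r^2/\varepsilon}\right)$$
evaluations (Theorem 1, Corollary 1, Theorem 3). The first two bounds are for $L$-Lipschitz $f$ and $\varepsilon\le Lr$. The third is for $\beta$-smooth $f$ and $\varepsilon\le\beta r^2$. The hidden logarithms do not involve $n$.
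- **A characterization.** A rotation-invariant class of Lipschitz convex functions has dimension-free complexity if and only if $k$ is bounded on it for each $\varepsilon$. In that case the methods of [12] and [13] are already dimension-free (Corollary 2).
- **Optimality for every geometry.** With a stochastic two-point oracle, the minimax complexity is $\Theta(kL^2r^2/\varepsilon^2)$ for each closed convex solution set (Theorem 5).

For exact values, a gap between the lower and upper bounds remains. Proposition 2 shows that no bound in terms of these parameters can close it.

### 1.2 Related Works on Conic Geometry and Random Subspaces

The statistical dimension was introduced in [1], and it is closely tied to Gordon's inequalities [7]. Larsen et al. [9] and Cartis, Massart and Otemissov [3] used these tools to study whether a random subspace meets a sublevel set. Theirs is the closest earlier work. To my knowledge, it was not known that the same quantity limits all adaptive algorithms, controls the full-space two-point method, or lets a subspace retain the Lipschitz and smoothness constants.

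Several ingredients are borrowed. Exposing a random rotation one direction at a time is a standard device [2, 19]. The concentration of central differences is Shamir's observation [15]. The change of variables in Lemma 5 comes from proofs of Gaussian transport inequalities [16]. Algorithm 3 adapts Nemirovski's acceleration by low-dimensional searches [11].

### 1.3 Organization

Section 2 collects the tools, and Section 3 states the algorithms. Sections 4 and 5 prove the upper bounds in the full space and in a subspace. Section 6 proves the lower bounds.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\Pi_K$ for projection onto $K$. The vector $g$ is always standard Gaussian, and $C,c>0$ are absolute constants that may change between occurrences. For a compact set $G$, let $W_G(y)=\max_{a\in G}\langle a,y\rangle$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A non-negative $\beta$-smooth function $\psi$ satisfies $\|\nabla\psi\|^2\le2\beta\psi$, so
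$$\sqrt{2\psi}\ \text{ is }\sqrt\beta\text{-Lipschitz}.\tag{2}$$

### 2.2 Gaussian Smoothing and Random Matrices

For convex $L$-Lipschitz $f$, the function $f_\mu(x)=\mathbb Ef(x+\mu g)$ is convex, and by [12]
$$f\le f_\mu\le f+\mu L\sqrt n,\qquad \nabla f_\mu(x)=\mathbb E\,\frac{f(x+\mu g)-f(x-\mu g)}{2\mu}\,g.\tag{3}$$

**Lemma 1** ([7, 17]).

1. If $\psi$ is $\ell$-Lipschitz, then $\mathrm{Var}\,\psi(g)\le\ell^2$ and $\mathrm{Prob}(\psi(g)\ge\mathbb E\psi(g)+t)\le e^{-t^2/2\ell^2}$. With a median in place of the mean, the tail bound holds for $t>0$ with an extra factor $1/2$.
2. Let $\Gamma\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1)$ entries, let $G\subset\mathbb B$ be compact, and let $w=\mathbb EW_G(g)$. Then $\mathbb E\max_{a\in G}\|\Gamma^\top a\|\le\sqrt d+w$. If $G$ lies on the unit sphere, then also
$$\mathbb E\min_{a\in G}\|\Gamma^\top a\|\ge\sqrt{d-1}-w,\qquad \mathbb E\min_{\|u\|=1}W_G(\Gamma u)\ge w-\sqrt d .$$
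All three random variables are $1$-Lipschitz functions of $\Gamma$.

**Lemma 2** ([14]). Let $0<\theta\le1/2$. A continuous convex function $h$ on a ball in $\mathbb R^d$ can be minimized to error $\theta(\max h-\min h)$ with $O(d^2\log(2d)\log(2d/\theta))$ evaluations.

### 2.3 The Dimension of a Target Set

**Definition 1.** Let $K\subset\mathbb R^n$ be non-empty, closed and convex, with $0\notin K$. Its polar cone is $K^\circ=\{a:\langle a,y\rangle\le0\ \ \forall y\in K\}$. Define
$$k(K)=\mathbb E\|\Pi_{K^\circ}g\|^2=\mathbb E\,\mathrm{dist}(g,\mathrm{cone}\,K)^2 .$$
Set $k_\varepsilon(f)=k(K_\varepsilon)$, or $k_\varepsilon(f)=0$ if $0\in K_\varepsilon$.

From now on $K$ is such a set, $k=k(K)$, and
$$p=\Pi_K(0),\qquad r=\|p\|,\qquad b=-p/r,\qquad s(a)=\sup_{y\in K}\langle a,y-p\rangle\ge0 .$$
Since $s(b)=0$, we have $\langle b,y\rangle\le-r$ on $K$. Thus $b\in K^\circ$ and $1/2\le k\le n$. We will also use
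$$\mathrm{dist}(x,K)=\sup_{\|a\|\le1}\big(\langle a,x-p\rangle-s(a)\big).\tag{4}$$

Familiar structural assumptions are special reasons for $k$ to be small.

**Proposition 1.** Let $f$ be convex.

1. If $f$ depends on only $m$ linear forms, then $k_\varepsilon(f)\le m$.
2. If $f\in C^2$ and $\mathrm{tr}\,\nabla^2f\le\tau$, then $k_\varepsilon(f)\le C(1+\tau R^2/\varepsilon)$.
3. If $f$ is a maximum of $m$ affine $L$-Lipschitz functions, then $k_\varepsilon(f)\le C(1+L^2R^2\varepsilon^{-2}\log m)$.

*Proof.* In the first case, $K_\varepsilon^\circ$ lies in the span of the $m$ forms. In the other two cases, $f_\sigma(x^*)-f^*$ is at most $\sigma^2\tau/2$ and $\sigma L\sqrt{2\log m}$, respectively. Choose $\sigma$ so that this bound equals $\varepsilon/2$. With probability at least $1/2$ we then have $x^*+\sigma g\in K_\varepsilon$, and hence $\mathrm{dist}(g,\mathrm{cone}\,K_\varepsilon)\le R/\sigma$. Lemma 1.1 gives $\sqrt{k_\varepsilon(f)}\le R/\sigma+1$. ∎

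The cone $K^\circ$ describes only the hyperplanes that separate $K$ from the origin. The next lemma shows that it controls all supporting hyperplanes within distance $O(r)$.

**Lemma 3.** For $A\ge0$, the compact convex set $G_A=\{a\in\mathbb B:s(a)\le Ar\}$ satisfies
$$\big(\mathbb E\,W_{G_A}(g)^2\big)^{1/2}\le3(A+2)\sqrt k .$$

*Proof.* If $a\in G_A$, then $\langle a,y\rangle\le(A+1)r$ on $K$. So $a+(A+1)b$ belongs to $K^\circ$, and its norm is at most $A+2$. Therefore
$$0\le W_{G_A}(g)\le(A+2)\|\Pi_{K^\circ}g\|+(A+1)|\langle b,g\rangle| .$$
Take $L^2$ norms and use $k\ge1/2$. ∎

## 3. Proposed Algorithms

The first algorithm is the existing two-point method. We state it for a stochastic oracle. Exact values correspond to $F=f$.

**Assumption 1.** The function $f(x)=\mathbb EF(x,\omega)$ is convex. Each $F(\cdot,\omega)$ is $L(\omega)$-Lipschitz, and $\mathbb EL(\omega)^2\le L^2$. A query returns $F(\cdot,\omega)$ at two chosen points, for a fresh sample $\omega$.

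**Algorithm 1** (two-point method). Set $x_0=0$. For $j=0,1,\dots$, independently draw $u_j\sim\mathcal N(0,I_n)$, a sample $\omega_j$, and a pair $(\chi_j,\mu_j)$ of positive scalars. Then set
$$\varphi_j=\frac{F(x_j+\mu_ju_j,\omega_j)-F(x_j-\mu_ju_j,\omega_j)}{2\mu_j},\qquad x_{j+1}=x_j-\alpha\chi_j\varphi_ju_j .$$
We require
$$\mathbb E\chi_j=1,\qquad\mathbb E\chi_j^2\le3,\qquad\mathbb E[\chi_j\mu_j]\le\varepsilon/(4L\sqrt n).\tag{5}$$

Taking $\chi_j=1$ and constant $\mu_j$ gives the method of [12] with central differences. Algorithm 2 of [13], with step $\alpha'$ and smoothing parameter $\mu$, is also a special case. Its search direction has the law of $\|v\|u_j$ with $v\sim\mathcal N(0,I_d)$. It therefore corresponds to $\alpha=\alpha'd/\sqrt n$, $\chi_j=\|v\|^2/d$ and $\mu_j=\mu\|v\|/\sqrt n$. Both methods satisfy (5) when the smoothing parameter is small enough.

The second algorithm draws one subspace and keeps it.

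**Algorithm 2** (single random subspace).

1. Set $d=\lceil C_0k\rceil$, where $C_0$ is a large absolute constant. Fix $\bar u\in\mathbb R^d$ with $\|\bar u\|=3r$.
2. Draw $P\in\mathbb R^{n\times d}$ with independent $\mathcal N(0,1/d)$ entries.
3. Approximately minimize $h(u)=f(Pu)$ over $D=\bar u+2r\mathbb B$, and return $Pu$.

The ball $D$ is placed away from the origin because the smooth analysis needs this. The solvers for step 3 are given in Section 5.

## 4. Convergence of the Two-point Method

**Theorem 1.** Suppose that Assumption 1 and (5) hold, and that $f\le v$ on $K$. Let $0<\alpha\le c_0\varepsilon/(kL^2)$, where $c_0$ is a small absolute constant, and let $T=\lceil40r^2/(\alpha\varepsilon)\rceil$. Then each of the following holds with probability at least $0.9$.

1. Some $j<T$ satisfies $f(x_j)\le v+\varepsilon$.
2. If $v\le f^*+\varepsilon$ and $\varepsilon\le Lr$, then $f\big(\frac1T\sum_{j<T}x_j\big)\le f^*+16\varepsilon$.

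The usual potential $\|x-x^*\|^2$ charges for noise in all $n$ directions. We replace it by a smoothed distance to a cone over $K$. Put $\rho=36r$ and
$$\mathcal K=\mathrm{cl}\{(\lambda(y-p),\,2\rho\lambda):y\in K,\ \lambda\ge0\}\subset\mathbb R^{n+1}.$$
This is a closed convex cone. Because $K-p$ is closed, convex and contains $0$,
$$(x-p,t)\in\mathcal K\ \text{ and }\ t\le2\rho\quad\Longrightarrow\quad x\in K.\tag{6}$$

Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$, and let $N(z)=\mathrm{dist}(z,\mathcal K)=\|\Pi_{\mathcal K^\circ}z\|$. This function is sublinear. If $(a,t)\in\mathcal K^\circ$ has norm at most one, then $s(a)\le-2\rho t\le72r$, so $a\in G_{72}$. Lemma 3 gives
$$(\mathbb EN(g)^2)^{1/2}\le w:=222\sqrt k .$$
With $\sigma=r/w$, define
$$V(x)=\tfrac12\,\mathbb E\,N\big((x-p+\sigma g,\ \rho)\big)^2 .$$
This function is convex and $1$-smooth. Since $(0,\rho)\in\mathcal K$, we have $V(0)\le\frac12(r+\sigma w)^2=2r^2$.

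**Lemma 4.** Suppose that $V(x)\le\rho^2/2$.

1. The point $x-\nabla V(x)$ lies in $K$.
2. If $u\sim\mathcal N(0,I_n)$ and $\psi:\mathbb R^n\to\mathbb R$ is odd and $\ell$-Lipschitz, then
$$\mathbb EV(x+\psi(u)u)\le V(x)+\langle\nabla V(x),\mathbb E[\psi(u)u]\rangle+Ck\ell^2 .$$

*Proof.* Let $z=(x-p,\rho)$ and $q=\mathbb E\,\Pi_{\mathcal K^\circ}(z+\sigma g)$. The first $n$ coordinates of $q$ form $\nabla V(x)$, and $\|q\|\le\sqrt{2V(x)}\le\rho$. By Moreau's decomposition,
$$z-q=\mathbb E\,\Pi_{\mathcal K}(z+\sigma g)\in\mathcal K.$$
The last coordinate of this point is at most $2\rho$, so (6) proves the first claim.

For the second claim, let
$$E_t(u)=V(x+tu)-V(x)-t\langle\nabla V(x),u\rangle\ge0 .$$
First fix $t$ and put $\sigma'=\sqrt{\sigma^2+t^2}$. Sublinearity of $N$ and Minkowski's inequality give
$$\mathbb EV(x+tu)=\tfrac12\mathbb EN(z+\sigma'g)^2\le\tfrac12\big(\sqrt{2V(x)}+(\sigma'-\sigma)w\big)^2 .$$
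Since $\sigma'-\sigma\le\min\{t^2/(2\sigma),|t|\}$, it follows that
$$\mathbb EE_t(u)\le\frac{t^2}2\Big(\frac{\rho w}\sigma+w^2\Big)=\frac{37}2w^2t^2 .$$
By (2), $\sqrt{2E_t}$ is $|t|$-Lipschitz in $u$. Lemma 1.1 then bounds its fourth moment, and we obtain $(\mathbb EE_t^2)^{1/2}\le Ckt^2$.

Now let the step depend on $u$. By convexity in $t$, we have $E_t\le E_{i\ell}+E_{-i\ell}$ whenever $|t|\le i\ell$. Also $\mathbb E\psi(u)=0$, so $\mathrm{Prob}(|\psi(u)|\ge i\ell)\le2e^{-i^2/2}$. The Cauchy–Schwarz inequality yields
$$\mathbb EE_{\psi(u)}(u)\le\sum_{i\ge1}Ck\,i^2\ell^2\big(2e^{-(i-1)^2/2}\big)^{1/2}\le Ck\ell^2 .\qquad∎$$

*Proof of Theorem 1.* Condition on the past, and suppose that $V(x_j)\le\rho^2/2$. Given $(\chi_j,\mu_j,\omega_j)$, the coefficient $-\alpha\chi_j\varphi_j$ is an odd function of $u_j$ with Lipschitz constant $\alpha\chi_jL(\omega_j)$. Let $y=x_j-\nabla V(x_j)$, which lies in $K$. For every $\mu>0$, convexity and (3) give
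$$\langle\nabla f_\mu(x_j),\nabla V(x_j)\rangle\ge f_\mu(x_j)-f_\mu(y)\ge f(x_j)-v-\mu L\sqrt n .$$
Combining Lemma 4.2 with (3) and (5), and taking $c_0$ small, we get
$$\begin{aligned}\mathbb E[V(x_{j+1})\mid x_0,\dots,x_j]&\le V(x_j)-\alpha\big(f(x_j)-v-\varepsilon/4\big)+Ck\alpha^2L^2\\&\le V(x_j)-\alpha\big(f(x_j)-v-\varepsilon/2\big).\end{aligned}\tag{7}$$

For the first claim, let $\tau$ be the first $j$ such that $j=T$, or $V(x_j)>\rho^2/2$, or $f(x_j)\le v+\varepsilon$. By (7),
$$\mathbb E[V(x_\tau)+\alpha\varepsilon\tau/2]\le2r^2.$$
With probability at least $0.9$, the quantity in brackets is below $20r^2$. This excludes the first two reasons for stopping.

For the second claim, stop only for the first two reasons. The assumptions give $\alpha\varepsilon T\le41r^2$, so (7) yields
$$\mathbb E\Big[V(x_\tau)+\alpha\sum_{j<\tau}(f(x_j)-f^*)\Big]\le2r^2+\tfrac32\alpha\varepsilon T<64r^2 .$$
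With probability at least $0.9$, the quantity in brackets is below $640r^2<\rho^2/2$. Then $\tau=T$, and the average gap is at most $640r^2/(\alpha T)\le16\varepsilon$. Jensen's inequality finishes the proof. ∎

With the largest permitted step and $\varepsilon\le Lr$, we have $T=O(kL^2r^2/\varepsilon^2)$. Since $k\le n$, this contains the classical bound. The first claim requires only upper bounds on $k$, $L$ and $r$.

## 5. Convergence in a Single Random Subspace

### 5.1 Lipschitz Objectives

The matrix $P$ has norm about $\sqrt{n/d}$ when $d\le n$. One might therefore expect $h$ to be much worse conditioned than $f$. On the relevant ball it is not.

**Theorem 2.** With probability at least $0.95$, the matrix in Algorithm 2 satisfies
$$P(D)\cap K\ne\emptyset\qquad\text{and}\qquad P(8r\mathbb B)\subset K+17r\mathbb B.\tag{8}$$
Suppose that (8) holds with $K=K_\varepsilon$, and that $f$ is $L$-Lipschitz on $K+17r\mathbb B$. Then $\min_Dh\le f^*+\varepsilon$, and $h$ is $34L$-Lipschitz on $7r\mathbb B$.

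*Proof.* Let $G=G_{16}$. By Lemmas 1 and 3, for large $C_0$ the following hold together with probability at least $0.95$:
$$\max_{a\in G}\|P^\top a\|\le2,\qquad\min_{a\in G,\ \|a\|=1}\|P^\top a\|\ge\tfrac34,\qquad W_G(P\bar u)\le\tfrac r2 .$$
Note that if $\|a\|\le1$ and $16r<s(a)<\infty$, then $16r\,a/s(a)\in G$.

Suppose that the compact convex set $P(D)$ misses $K$. Strict separation gives a unit vector $a$ with
$$\langle a,P\bar u\rangle-2r\|P^\top a\|>\langle a,p\rangle+s(a)\ge s(a)-r .$$
If $a\in G$, the left side is at most $-r$. Otherwise it is at most $s(a)/32<s(a)-r$. Both cases are contradictions.

Next let $\|u\|\le8r$ and $\|a\|\le1$. Then
$$\langle a,Pu\rangle\le8r\|P^\top a\|\le\max\{16r,s(a)\}.$$
By (4), $\mathrm{dist}(Pu,K)\le17r$. This proves (8).

Finally, put $v=f^*+\varepsilon$. The first part of (8) gives $\min_Dh\le v$. The second gives $h\le v+17Lr$ on $8r\mathbb B$. Since $h(0)>v$, on this ball we also have
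$$h(u)\ge2h(0)-h(-u)\ge v-17Lr.$$
A convex function with oscillation at most $34Lr$ on $8r\mathbb B$ is $34L$-Lipschitz on $7r\mathbb B$. ∎

Thus (1) reduces to a problem in $O(k)$ variables whose Lipschitz constant and radius are $O(L)$ and $O(r)$. The reduction makes no queries, so it applies equally to noisy values and to comparisons. For exact values, Lemma 2 gives the following.

**Corollary 1.** Let $f$ be convex and $L$-Lipschitz, $K=K_\varepsilon$, and $\varepsilon\le Lr$. With probability at least $0.95$, Algorithm 2 with Protasov's solver finds a $2\varepsilon$-solution using
$$O\big(k^2\log(4k)\log(4kLr/\varepsilon)\big)$$
evaluations.

### 5.2 Smooth Objectives

**Assumption 2.** The function $f$ is convex and $\beta$-smooth, $K=K_\varepsilon$, and $\varepsilon\le\beta r^2$.

Replacing $f(x)$ by $f(rx)/(\beta r^2)$, we take $r=\beta=1$ in the proofs. Then $\|\nabla f\|\le\sqrt{2\varepsilon}+17\le19$ on $K+17\mathbb B$. Under (8), $h$ is therefore $\ell$-Lipschitz on $7\mathbb B$, with $\ell=34\cdot19$.

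The smoothness constant of $h$ can be of order $n/d$, because $P$ stretches the radial direction. We show that the directions orthogonal to it behave well.

**Lemma 5.** Let Assumption 2 hold with $r=\beta=1$, and let $0<\eta\le1/2$. With probability at least $0.9$, (8) holds and
$$h(u+v)+h(u-v)-2h(u)\le C\log(1/\eta)\|v\|^2+\eta\tag{9}$$
for all $u\perp v$ with $1\le\|u\|\le5$ and $\|v\|\le1$.

*Proof.* We first replace $f$ by a function whose gradients lie in a set of small width. Assume (8), let $\|u\|\le7$, and put $a=\nabla f(Pu)$. For $y\in K$, convexity gives $\langle a,y-Pu\rangle\le\varepsilon\le1$. Hence
$$s(a)\le1+\langle\nabla h(u),u\rangle+\|a\|\le20+7\ell ,$$
and so $a\in G:=19\,G_{240}$.

Let $f^\dagger$ be the convex conjugate of $f$, and define
$$\tilde f(x)=\max_{a\in G}\big(\langle a,x\rangle-f^\dagger(a)\big).$$
Since $f^\dagger$ is $1$-strongly convex, $\tilde f$ is convex and $1$-smooth, with all gradients in $G$. It does not depend on $P$. Under (8), it agrees with $f$ on $P(7\mathbb B)$.

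Now fix one admissible pair $(u,v)$ with $v\ne0$, and a number $t\ge d$. We do not condition on (8). The vectors $Y=Pu$ and $Z=Pv$ are independent centered Gaussians, with coordinate variances $\sigma^2=\|u\|^2/d$ and $\nu^2=\|v\|^2/d$. Put
$$S=\tilde f(Y+Z)+\tilde f(Y-Z)-2\tilde f(Y),\qquad H(y)=\frac1{\nu^2}\int_0^{\nu^2}\mathbb E\tilde f(y+\sqrt\theta\,g)\,d\theta .$$
Then $H\in C^2$, $0\preceq\nabla^2H\preceq I$ and $\nabla H\in G$. The heat equation gives
$$\mathbb E[S\mid Y]=\nu^2\,\mathrm{tr}\,\nabla^2H(Y).\tag{10}$$

The map $y\mapsto y+\nabla H(y)$ is a diffeomorphism of $\mathbb R^n$. Changing variables in the density of $Y$ yields
$$\mathbb E\Big[\det(I+\nabla^2H(Y))\exp\Big(-\frac{2\langle Y,\nabla H(Y)\rangle+\|\nabla H(Y)\|^2}{2\sigma^2}\Big)\Big]=1 .$$
We have $\log\det(I+\nabla^2H)\ge(\log2)\,\mathrm{tr}\,\nabla^2H$ and $\sigma^{-2}\le d$. By Markov's inequality, with probability at least $1-e^{-t}$,
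$$(\log2)\,\mathrm{tr}\,\nabla^2H(Y)\le t+d\big(W_G(Y)+19^2/2\big).$$
Lemmas 1.1 and 3 give $W_G(Y)\le C\sqrt{t/d}$ with probability at least $1-e^{-t}$. When both bounds hold, $\mathrm{tr}\,\nabla^2H(Y)\le Ct$.

For fixed $Y$, the function $S$ is non-negative and $2$-smooth in $Z$. By (2), $\sqrt S$ is $1$-Lipschitz in $Z$. Combining (10) with Lemma 1.1, we obtain
$$\mathrm{Prob}\big(S>C(t/d)\|v\|^2\big)\le3e^{-t}.$$

The set of admissible pairs has a $c\eta$-net of size at most $(C/\eta)^{2d}$. Take $t=Cd\log(1/\eta)$ large enough that a union bound over this net fails with probability at most $0.05$. Under (8), the Lipschitz continuity of $h$ extends the estimate from the net to (9). ∎

The next solver handles the radial direction by a search in at most three dimensions. It takes gradient steps only in directions where (9) applies. Set
$$\eta=(\varepsilon/d)^{10},\qquad B=C_1\log(1/\eta),\qquad J=\lceil C_2\sqrt{B/\varepsilon}\,\rceil,$$
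where $C_1$ and $C_2$ are large absolute constants.

**Algorithm 3** (smooth solver for step 3). Set $z_1=\bar u$ and $m_1=0$. For $j=1,\dots,J+1$:

1. Let $M_j=\mathrm{span}(\bar u,z_j,m_j)$. Using Lemma 2, find $y_j$ that minimizes $h$ over $D\cap M_j$ up to error $\eta$.
2. Form $\gamma_j\in M_j^\perp$ from forward differences of $h$ at $y_j$, with step $\sqrt\eta$, along an orthonormal basis of $M_j^\perp$.
3. Set $z_{j+1}=\Pi_D(y_j-\gamma_j/(2B))$ and $m_{j+1}=m_j+j\gamma_j$.

Return the best $y_j$.

**Theorem 3.** Under Assumption 2, Algorithms 2 and 3 find a $2\varepsilon$-solution with probability at least $0.9$, using
$$O\Big(k\sqrt{\beta r^2/\varepsilon}\;\log^{3/2}(4k\beta r^2/\varepsilon)\Big)$$
evaluations.

*Proof.* We work on the event of Lemma 5. Fix $j$, let $y^\circ$ minimize $h$ over $D\cap M_j$, and let $\gamma^\circ$ be the projection of $\nabla h(y^\circ)$ onto $M_j^\perp$. The center of $D$ lies in $M_j$. The optimality condition therefore says that $\gamma^\circ-\nabla h(y^\circ)$ lies in the normal cone of $D$ at $y^\circ$. Thus $\|\gamma^\circ\|\le\ell$ and
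$$h(u)\ge h(y_j)-\eta+\langle\gamma^\circ,u\rangle\qquad(u\in D).\tag{11}$$

Let $v\perp M_j$ with $\|v\|\le1$. Then $\mathrm{dist}(y_j\pm v,D)\le\|v\|^2/4$. Applying (11) at $\Pi_D(y_j\pm v)$ gives
$$h(y_j\pm v)\ge h(y_j)\pm\langle\gamma^\circ,v\rangle-\ell\|v\|^2/2-\eta .$$
Since $v\perp y_j$ and $1\le\|y_j\|\le5$, inequality (9) applies. For large $C_1$ we conclude that
$$|h(u)-h(y_j)-\langle\gamma^\circ,v\rangle|\le B\|v\|^2+2\eta\tag{12}$$
both for $u=y_j+v$ and for $u=\Pi_D(y_j+v)$.

In particular, $\|\gamma_j-\gamma^\circ\|\le\delta:=(B+2)\sqrt{d\eta}$. We have $3\eta\le\delta$. Since $d\ge C_0/2$ and $C_0$ is large, we also have $6\delta J^3\le1$.

Let $u^*$ minimize $h$ over $D$, and put $\Delta_j=h(y_j)-h(u^*)\ge0$. Use (12) with $v=-\gamma_j/(2B)$, noting that $z_{j+1}\in D\cap M_{j+1}$. Then use (11) with $u=u^*$. This gives
$$\frac{\|\gamma_j\|^2}{4B}\le\Delta_j-\Delta_{j+1}+2\delta,\qquad\Delta_j\le-\langle\gamma_j,u^*\rangle+6\delta .$$

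Set $X=\sum_{j\le J}j\Delta_j$. Because $\gamma_j\perp m_j$, the first inequality and summation by parts give
$$\|m_{J+1}\|^2=\sum_{j\le J}j^2\|\gamma_j\|^2\le4B(2X+1).$$
The second inequality gives $X\le5\|m_{J+1}\|+1$. Hence $X\le CB$, and $\min_j\Delta_j\le CB/J^2\le\varepsilon$. By Theorem 2, the output is a $2\varepsilon$-solution. Each iteration uses $O(d+\log(1/\eta))$ evaluations. ∎

**Remark 1.** The proofs in this section remain valid, with other constants, if $k$ is replaced by an upper bound and $r$ by a number in $[r,2r]$. With exact values, one can try powers of two for both and keep the best point. This costs further logarithmic factors in $k$ and in $LR/\varepsilon$ or $\beta R^2/\varepsilon$.

## 6. Lower Bounds

### 6.1 A Bound for Every Function

**Theorem 4.** Let $f:\mathbb R^n\to\mathbb R$ be measurable, and let $U$ be a uniformly random orthogonal matrix. Suppose that a randomized algorithm makes $T\le k-2$ evaluations of $x\mapsto f(Ux)$ and outputs $\hat x$. Then
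$$\mathrm{Prob}(U\hat x\in K)\le\exp\Big(-\tfrac12\big(\sqrt{k-1}-\sqrt{T+1}\big)^2\Big).$$
Consequently, success with probability at least $1/2$ requires $T\ge k-C\sqrt k$, and also $T+1\ge ck$.

*Proof.* Fix the internal randomness of the algorithm. Denote its queries by $x_1,\dots,x_T$, and put $x_{T+1}=\hat x$. Gram–Schmidt gives orthonormal vectors $e_1,\dots,e_{T+1}$ with $x_j\in\mathrm{span}(e_1,\dots,e_j)$. When $x_j$ lies in the previous span, choose $e_j$ by a fixed measurable rule.

By induction, the first $j-1$ answers and the vector $e_j$ are determined by $Ue_1,\dots,Ue_{j-1}$. Conditionally on these images, $U$ is uniform among the orthogonal maps that have them. Indeed, each induction step only reveals the image of a vector that is already determined. Thus $Ue_j$ is conditionally uniform on the unit sphere orthogonal to the earlier images.

It follows that $U\hat x$ lies in a uniformly distributed subspace of dimension $T+1$, whatever the algorithm does. This subspace has the law of the range of a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times(T+1)}$.

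Let $G$ be the set of unit vectors of $K^\circ$. Since $\|\Pi_{K^\circ}g\|=\max\{W_G(g),0\}$, Lemma 1.1 gives $k\le(\mathbb EW_G(g))^2+1$. If the range of $\Gamma$ meets $K$, then $\min_{\|u\|=1}W_G(\Gamma u)\le0$. By Lemma 1.2, this minimum has mean at least $\sqrt{k-1}-\sqrt{T+1}$. Lemma 1.1 completes the proof. ∎

If the law of an algorithm commutes with rotations, as it does for Algorithm 1, the bound applies to $f$ itself.

**Corollary 2.** Let $\mathcal F$ be a class of convex $L$-Lipschitz functions, in any numbers of variables, each with a minimizer in $R\mathbb B$. Suppose that $\mathcal F$ is closed under orthogonal changes of variables. The following are equivalent.

1. For each $\varepsilon>0$, some algorithm finds $\varepsilon$-solutions on $\mathcal F$ with probability at least $2/3$, using a number of evaluations independent of $n$.
2. For each $\varepsilon>0$, $\sup_{f\in\mathcal F}k_\varepsilon(f)<\infty$.
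3. Statement 1 holds for Algorithm 1 with a suitable constant step, returning its best iterate.

*Proof.* Theorem 4 gives 1 ⇒ 2. Theorem 1 with $K=K_{\varepsilon/2}$ and accuracy $\varepsilon/2$ gives 2 ⇒ 3. The remaining implication is immediate. ∎

**Remark 2.** Theorem 3 of [13] states a dimension-free local rate when a fixed fraction of the Hessian eigenvalues is bounded below near $x^*$. That curvature assumption cannot by itself yield such a rate.

To see this, let $f(x)=\psi(\|x-x^*\|)$, where $\psi(t)=t^2/2$ for $t\le1$ and $\psi(t)=t-1/2$ otherwise. Take $\|x^*\|=1/4$ and $\varepsilon=1/128$. Assumptions 1 and 3 of [13] hold on $x^*+\mathbb B$ with constants independent of $n$. However, $K_\varepsilon=x^*+\mathbb B/8$, and its polar cone contains $b+v$ for every unit vector $v\perp b$. Hence $k\ge(n-1)/4$, and $\Omega(n)$ evaluations are necessary.

The theorem in [13] is conditional on all iterates staying in the neighborhood. Its proof also applies the local inequalities at distance about $\sqrt d\,\|x_j-x^*\|$ from the iterate, which can be outside that neighborhood.

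### 6.2 Optimality of the Rates

**Theorem 5.** Fix any $K$ as in Definition 1, and let $\varepsilon\le Lr/2$. Consider all problems satisfying Assumption 1 for which $f\le f^*+\varepsilon/16$ on some orthogonal image of $K$. The minimax number of two-point queries needed to find an $\varepsilon$-solution with probability at least $2/3$ is
$$\Theta\big(kL^2r^2/\varepsilon^2\big),$$
with absolute constants. Algorithm 1 attains it.

*Proof.* The upper bound is Theorem 1.2 with $\varepsilon/16$ in place of $\varepsilon$.

For the lower bound, put $q=(2\varepsilon/(Lr))^2\le1$, let $\omega$ be Bernoulli with mean $q$, and let $U$ be uniformly random. Define
$$F(x,\omega)=\frac\omega q\cdot\frac{2\varepsilon}r\,\mathrm{dist}(Ux,K).$$
This problem belongs to the class. A point $x$ is an $\varepsilon$-solution exactly when $Ux\in K':=K+(r/2)\mathbb B$.

If $a\in K^\circ\cap\mathbb B$, then $\langle a+3b,y\rangle\le-3r+4(r/2)<0$ on $K'$. Hence
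$$\|\Pi_{K^\circ}g\|\le4\|\Pi_{(K')^\circ}g\|+3|\langle b,g\rangle| .$$
Since $k(K')\ge1/2$, this gives $k\le81\,k(K')$.

Suppose that an algorithm succeeds with $T$ queries. Let $Z$ count the queries with $\omega=1$. Conditionally on all the samples $\omega$, the algorithm makes at most $2Z$ evaluations that depend on $U$.

If $Z=0$, its success probability is at most $1/2$, because $K'$ lies in an open half-space bounded by a hyperplane through the origin. This forces $qT\ge1/10$.

Moreover, $Z\le10qT$ with probability at least $0.9$. So some sample sequence with $Z\le10qT$ has conditional success probability at least $1/2$. Theorem 4 gives $ck(K')\le20qT+1\le30qT$. Therefore $T\ge ck/q$. ∎

For exact values, both ends of the range between our bounds occur.

**Proposition 2.** Let $C\le m\le n$, and consider functions on $\mathbb R^n$ with $k_\varepsilon(f)\le m$ and a minimizer in $R\mathbb B$.

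1. For $\varepsilon\le cLR$, the $L$-Lipschitz ones require $\tilde\Omega(m\min\{m,L^2R^2/\varepsilon^2\})$ evaluations in the worst case.
2. For $\varepsilon\le\beta R^2/32$, the $\beta$-smooth ones require $\Omega(m\min\{m,\sqrt{\beta R^2/\varepsilon}\})$ evaluations in the worst case.

On the other hand, $f(x)=\|x-x^*\|$ on $\mathbb R^m$ has $k_\varepsilon(f)\ge(m-1)/4$ for all $\varepsilon\le\|x^*\|/2$, while $Q_\varepsilon(f)\le m+1$.

*Proof.* In dimension $m$, the second bound is Theorem 2.1 of [4]. The first is known for minimizing a globally Lipschitz convex function over $R\mathbb B$ with unrestricted queries; see [21], in the form of [4, Theorem 3.3] with $\lambda=0$. Adding $2L\,\mathrm{dist}(x,R\mathbb B)$ makes that problem unconstrained and at most triples $L$. Projection onto $R\mathbb B$ does not increase the new objective.

Extend the functions to $\mathbb R^n$ by ignoring the other coordinates. Proposition 1.1 then gives $k_\varepsilon(f)\le m$.

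For the last claim, the bound on $k$ follows as in Remark 2. The distances from $x^*$ to the origin and to the $m$ coordinate vectors determine $x^*$. ∎

## 7. Conclusion

The statistical dimension $k$ decides whether a rotation-invariant zeroth-order convex problem depends on $n$. Every algorithm needs about $k$ evaluations, and the classical Lipschitz, smooth and high-accuracy rates all hold with $k$ in place of $n$. The ordinary two-point method achieves the Lipschitz rate without learning any structure.

The results cover unconstrained problems, and the lower bounds do not apply to methods that exploit a known basis. Two questions remain open. One is which further property of $f$ locates its exact-value complexity between $k$ and $k^2$. The other is whether a similar characterization exists for non-convex objectives.
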